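# The Broadcast Cost of Private Randomness in Stochastic Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In stochastic federated learning (FL), the downlink lets each client sample from the global model. With global shared randomness, one broadcast serves all clients. With private randomness, the algorithm BiCompFL sends a separate message to each of them. We determine how far this can be improved in large dimension, when each client's sample must have exactly the right law and the samples of different clients may be dependent.

For i.i.d. finite-alphabet models and independent keys, we give a single-letter formula for the optimal broadcast rate. It grows from the mutual information to Wyner's common information as clients are added.

We then consider Bernoulli models at a small divergence $\kappa$ per parameter from the uniform prior. One sample per client costs $\kappa$ with global randomness. For sufficiently many clients, it costs asymptotically $\frac32\kappa^{2/3}$ with pairwise independent keys and $\sqrt{2\kappa}$ with mutually independent keys. If independence is required only along the edges of a fixed graph $G$, the overhead factor as $\kappa\to0$ lies between the Lovász number $\vartheta(\bar G)$ and $\frac\pi2\vartheta(\bar G)$. It tends to $\vartheta(\bar G)$ as the number of samples per client grows.

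## 1 Introduction

In FL, a federator and $n$ clients train a model by exchanging updates (McMahan et al., 2017). In stochastic FL, the updates are samples from distributions. Minimal random coding (MRC) conveys such a sample by pointing to an entry in a list of candidates drawn from shared randomness (Havasi et al., 2019; Isik et al., 2024).

Egger et al. (2025) use MRC in both directions. Their algorithm BiCompFL-GR assumes randomness common to all parties, whereas BiCompFL-PR assumes a private key between the federator and each client. They observe, in their Appendix I, that a broadcast link does not help the second algorithm, because the clients hold different candidate lists. With ten clients, fixed blocks and a broadcast link, they report total costs of 0.059 and 0.34 bits per parameter for the two algorithms.

The known general bounds do not say whether this loss is necessary. Let $X$ be a model parameter and $Y$ its sample. The broadcast rate is at least $I(X;Y)$. Up to lower-order terms, it is at most the smaller of $nI(X;Y)$ and Wyner's common information $C(X;Y)$ (Bennett et al., 2002; Cuff, 2013). For the weak updates that make MRC attractive, these bounds can differ by an arbitrarily large factor.

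We therefore ask: *How many bits must be broadcast to give every client a correct sample, if the clients' keys must be independent?* We answer this for several notions of independence, using one coding scheme and matching lower bounds.

### 1.1 Contributions

- For mutually independent keys and every finite $P_{XY}$, we determine the optimal rate for every $n$ (Theorem 1).
- For one sample of a Bernoulli model with small divergence $\kappa$, we determine the rate to first order, uniformly over $n$ and over the degree $t\ge2$ of independence of the keys (Theorem 2). Its order is $\min\{n\kappa,(t\kappa)^{2/3},\sqrt\kappa\}$. With private randomness, separate messages are therefore first-order optimal for $n\ll\kappa^{-1/2}$ and wasteful for $n\gg\kappa^{-1/2}$.
- For a fixed pattern of independence requirements and $\kappa\to0$, we show that the Lovász theta function gives the overhead within a factor $\pi/2$, and exactly in the limit of many samples (Theorem 3).
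- We extend the order of Theorem 2 to worst-case models in $[1/4,3/4]^d$ with a different, nearby prior at each client (Corollary 1).

## 2 Preliminaries: Sampling over a Broadcast Downlink

Logarithms are natural, and bold letters denote vectors indexed by the $d$ model parameters.

**Stochastic FL.** Fix a law $P_{XY}$ on finite alphabets. The federator holds a model $\mathbf X\sim P_X^{\otimes d}$, and each client wants a sample from $P_{Y|X}^{\otimes d}(\cdot\,|\mathbf X)$.

In the *Bernoulli model*, $X$ is a uniform sign that encodes the mask probability $(1+\epsilon X)/2$, and the prior is $1/2$. The sample $Y\in\{\pm1\}^m$ consists of $m$ conditionally independent signs with mean $\epsilon X$. The number $m$ is called $n_{\mathrm{DL}}$ in BiCompFL. The divergence from the prior is
$$\kappa=\mathrm d_{\mathrm{KL}}\big(\tfrac{1+\epsilon}2\,\big\|\,\tfrac12\big)=\epsilon^2/2+O(\epsilon^4).$$

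**Shared Randomness.** Client $i$ holds a key $K_i$ of arbitrary size, which includes its local randomness. The federator knows $K=(K_1,\dots,K_n)$, and $K$ is independent of $\mathbf X$.

A *pattern* $\mathcal T$ is a family of subsets of $[n]$ that contains the singletons and is closed under taking subsets. We require the keys $(K_i)_{i\in T}$ to be mutually independent for every $T\in\mathcal T$. Their joint law is otherwise part of the design.

**Broadcast Schemes.** The federator broadcasts a discrete message $M$, which is a randomized function of $(\mathbf X,K)$. Client $i$ outputs a function $\mathbf Y_i$ of $(M,K_i)$. We require
$$(\mathbf X,\mathbf Y_i)\sim P_{XY}^{\otimes d}\qquad\text{for every }i.$$
Let $R(\mathcal T)$ be the infimum of $H(M)/d$ over all $d$ and all schemes. By subadditivity, it is also the optimal expected code length per parameter as $d\to\infty$.

We write $R_{n,t}$ when $\mathcal T$ consists of all sets of size at most $t$. Any $t-1$ clients then know nothing about another client's key before the broadcast. Global randomness corresponds to $R_{n,1}=I(X;Y)$, and private randomness to $R_{n,n}$.

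**Scope.** The samples of different clients may be dependent, as they are under global randomness. This freedom matters. For $m=1$, conditionally independent samples would need a rate of at least $I(X;Y_1,\dots,Y_n)\ge n\epsilon^2/(2+2n\epsilon^2)$.

The guarantees are information-theoretic, so a broadcast pseudo-random seed does not count as global randomness. Our scheme takes time exponential in $d$, and we do not study the convergence of training.

## 3 Broadcast MRC

The scheme runs MRC once, on candidates that contain one vector for each client. The clients' lists must satisfy the independence pattern, yet some candidates must suit all clients at once. The following lemma reconciles these demands.

**Lemma 1.** *Let $\gamma$ be a product distribution of $n$ finite-valued variables $y_1,\dots,y_n$. Let $g\ge0$ satisfy $\mathbb E_\gamma[g\,|\,y_T]\le\Lambda$ for all $T\in\mathcal T$. Then there is a probability distribution $Q\ge g\gamma/(3^n\Lambda)$ that has the same marginal as $\gamma$ on every $T\in\mathcal T$.*

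Fix a finite-valued law $P$ of $(X,U,Y_{[n]})$ with $(X,Y_i)\sim P_{XY}$ for all $i$. We also write $P$ for its $d$-fold product. For each $\mathbf u$, Lemma 1 turns a truncation of $P(\mathbf y_{[n]}|\mathbf u)$ into an admissible proposal $Q_{\mathbf u}$.

> **Algorithm 1** (Broadcast MRC)
>
> 1. Fix public codewords $\mathbf U_1,\dots,\mathbf U_N$.
> 2. Independently for each $\ell\in[N]$, draw $\mathbf Y_{[n]}(\ell)\sim Q_{\mathbf U_\ell}$. The key of client $i$ is the list $(\mathbf Y_i(\ell))_{\ell\in[N]}$.
> 3. The federator draws an index $\ell$ according to truncated importance weights and broadcasts it.
> 4. For each client, it appends a flag and, with small probability, a replacement sample.
> 5. Client $i$ outputs its replacement if there is one, and $\mathbf Y_i(\ell)$ otherwise.

Let $\mathrm{TC}(Y_T|U)=\sum_{i\in T}H(Y_i|U)-H(Y_T|U)$ denote the conditional total correlation.

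**Proposition 1.** *For every pattern and every such $P$,*
$$R(\mathcal T)\le\max\Big\{\max_i I(X,Y_i;U),\ \ I(X;U,Y_{[n]})+\max_{T\in\mathcal T}\mathrm{TC}(Y_T|U)\Big\}.$$

The last term charges only for the most dependent set in $\mathcal T$, however many sets there are.

## 4 Examples

**Private Randomness.** Let the $Y_i$ be conditionally i.i.d. given $(X,U)$. Then $I(X;U,Y_{[n]})+\mathrm{TC}(Y_{[n]}|U)=I(X;U)+nI(X;Y|U)$, so
$$R_{n,n}\le\max\{I(X,Y;U),\ I(X;U)+nI(X;Y|U)\}.\tag{1}$$

For instance, take $n=10$, $m=1$ and $\epsilon=0.2$. Then $\kappa\approx0.029$ bits, close to the rate per sample in the experiments of Egger et al. The law $P(x,y,u)=(1+0.2xy+0.25ux+0.39uy)/8$ on signs makes the two terms of (1) about 0.096 and 0.097 nats. Separate messages cost $10\kappa\approx0.201$ nats.

**Pairwise Independent Keys.** We describe the idea informally here and prove the result in the appendix. Pairwise independent lists can contain rare candidates whose $n$ vectors all have a common component of variance $c$. By Lemma 1, pointing to such a candidate costs about $c^2/2$ per parameter, regardless of $n$. Sending the model through the common component costs about $\kappa/c$. The sum is minimized at $c=\kappa^{1/3}$, where it equals $\frac32\kappa^{2/3}$.

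## 5 Theoretical Results

All proofs are in Appendix A. The lower bounds hold in every dimension $d$.

**Private Randomness.** The bound (1) is optimal.

**Theorem 1.** *For every finite $P_{XY}$ and every $n$,*
$$R_{n,n}=\min_{P_{U|XY}}\max\{I(X,Y;U),\ I(X;U)+nI(X;Y|U)\},$$
*where $|\mathcal U|\le|\mathcal X||\mathcal Y|+2$ suffices. The rate equals $I(X;Y)$ for $n=1$. As $n\to\infty$, it increases to $C(X;Y)=\min_{X-U-Y}I(X,Y;U)$.*

The rate $C(X;Y)$ is achievable, with vanishing total variation error, without any shared randomness (Cuff, 2013). The benefit of unlimited private keys thus disappears as the number of clients grows.

**Limited Independence.** For $2\le t\le n$, define
$$\Phi=\frac12\min\Big\{a^2+\max\big(b^2,\ s^2+\tbinom t2c^2\big):\ a,b,c,s\ge0,\ \ ab+s\sqrt{c+1/n}\ge\epsilon\Big\},$$
$$\phi_1=\frac{n\epsilon^2}2,\qquad \phi_2=\frac32\binom t2^{1/3}\Big(\frac{\epsilon^2}2\Big)^{2/3},\qquad\phi_3=\epsilon .$$

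**Theorem 2.** *In the Bernoulli model with $m=1$, as $\epsilon\to0$ and uniformly over $2\le t\le n$,*
$$R_{n,t}=\big(1+O(\epsilon^{1/4})\big)\,\Phi .$$
*Moreover, $\frac15\min_j\phi_j\le\Phi\le\min_j\phi_j$. If one $\phi_j$ is negligible against the other two, then $\Phi\sim\phi_j$.*

Some special cases, as $\kappa\to0$, are the following.

| Keys | Clients | Optimal rate |
|---|---|---|
| Global | any $n$ | $\kappa$ |
| Pairwise independent | $n\ll\kappa^{-1/3}$ | $\sim n\kappa$ |
| Pairwise independent | $n\gg\kappa^{-1/3}$ | $\sim\frac32\kappa^{2/3}$ |
| Mutually independent | $n\ll\kappa^{-1/2}$ | $\sim n\kappa$ |
| Mutually independent | $n\gg\kappa^{-1/2}$ | $\sim\sqrt{2\kappa}$ |

For $t\gg\kappa^{-1/4}$, independence of every $t$ keys is as costly, to first order, as independence of all of them.

**General Patterns.** Let $G$ be the graph on $[n]$ whose edges are the pairs in $\mathcal T$. The theta function of its complement (Lovász, 1979) is
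$$\vartheta(\bar G)=\min\big\{|v|^2:\ |u_i|=1\text{ and }v^\top u_i=1\text{ for all }i,\ \ u_i^\top u_k=0\text{ for all edges }ik\text{ of }G\big\}.\tag{2}$$
Let $w_m$ be the quadratic Wasserstein distance between $\mathcal N(0,1)$ and the normalized sum of $m$ uniform signs. By the central limit theorem, $w_m\to0$.

**Theorem 3.** *Fix $n$, $\mathcal T$ and $m$. In the Bernoulli model,*
$$\vartheta(\bar G)\le\liminf_{\epsilon\to0}\frac{R(\mathcal T)}{m\kappa}\le\limsup_{\epsilon\to0}\frac{R(\mathcal T)}{m\kappa}\le\min\Big\{\frac\pi2\vartheta(\bar G),\ \vartheta(\bar G)+4nw_m\Big\}.$$

The rate under global randomness is asymptotic to $m\kappa$, so the ratio is the overhead caused by the pattern.

The natural way to use MRC here is to color $G$ and give one key and one message to each color class. This has overhead $\chi(G)$. For a random graph with edge probability $1/2$, we have $\chi(G)=\Theta(n/\log n)$ and $\vartheta(\bar G)=\Theta(\sqrt n)$ with high probability (Grimmett & McDiarmid, 1975; Juhász, 1982). For the five-cycle and many samples, the optimal overhead tends to $\sqrt5$.

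**Different Priors.** In BiCompFL-PR, each client has its own estimate of the model. This does not change the order of the cost.

**Corollary 1.** *Let $\zeta>0$ be below an absolute constant, and let the keys be $t$-wise independent with $2\le t\le n$. The federator receives an arbitrary $\theta\in[1/4,3/4]^d$. Client $i$ receives an arbitrary prior $p_i$ with $\|p_i-\theta\|_\infty\le\zeta$, and must output one exact sample of $\bigotimes_j\mathrm{Ber}(\theta_j)$. As $d\to\infty$, the least worst-case expected length per parameter of a prefix-free broadcast is*
$$\Theta\big(\min\{n\zeta^2,\ (t\zeta^2)^{2/3},\ \zeta\}\big),$$
*with absolute constants. This holds whether or not the federator knows the priors.*

## 6 Related Work

Channel simulation with unlimited common randomness costs $I(X;Y)$ (Bennett et al., 2002). Cuff (2013) found the trade-off with limited common randomness and extended it to broadcast with randomness common to all nodes. Cao et al. (2022) study separate links to the receivers. Günlü & Bloch (2026) analyze selection from a shared list for a single receiver.

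The closest works are those of Kurri et al. (2021) and Managoli & Prabhakaran (2024). Kurri et al. consider a coordinator that shares independent keys with several processors and has no source to convey. They obtain a min–max formula involving total correlation, related to the relaxed common information of Gastpar & Sula (2019). The form of Theorem 1, and the use of public codewords beneath private lists, follow their ideas. Managoli & Prabhakaran add a source and give bounds for two receivers that do not match in general. Both works prescribe the joint law of all outputs. Here only each client's law is prescribed, and the dependence between clients is optimized. We are not aware of earlier results on the cost of $t$-wise or graph-constrained independence of the keys.

Lemma 1 adapts the method of repairing almost $t$-wise independent distributions by cancelling low-degree terms (Alon et al., 2003; Rubinfeld & Xie, 2013). Lemma 3 below is a form of the chain-rule argument of Marton (1996). The factor $\pi/2$ arises from Gaussian sign rounding, as in Nesterov (1998). Duan & Winter (2016) gave the theta function an operational meaning in no-signalling-assisted quantum communication. The setting of Theorem 3 is classical.

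## 7 Conclusion

For weak Bernoulli updates and private randomness, one message per client is first-order optimal while $n\ll\kappa^{-1/2}$. Beyond that point, the optimal broadcast cost saturates at $\sqrt{2\kappa}$. Weaker independence requirements lead to the exponent $2/3$ and to the Lovász theta function. Efficient codes for these rates remain open, as does an exact formula for $R_{n,t}$ at fixed $\kappa$ when $1<t<n$.

## Impact Statement

This work is theoretical. Independence of the keys does not by itself guarantee privacy of the samples once the broadcast has been observed.

## A Proofs and Intermediate Results

We first analyze the scheme, then establish two tools for the lower bounds, and finally prove the theorems.

If two signs have means $x,y\in[-\mu,\mu]$ with $\mu<1$, Taylor's theorem bounds their KL-divergence $D$ by
$$\frac{(x-y)^2}2\le D\le\frac{(x-y)^2}{2(1-\mu^2)}.\tag{3}$$
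The left inequality is Pinsker's and holds for all means.

We also use the *soft-covering lemma* (Wyner, 1975; Cuff, 2013). Let $P_{UZ}$ be finite, let $r>I(U;Z)$, and draw $N=\lceil e^{dr}\rceil$ codewords $\mathbf U_\ell$ independently from $P_U^{\otimes d}$. Then the expected total variation distance between $\frac1N\sum_\ell P_{Z|U}^{\otimes d}(\cdot|\mathbf U_\ell)$ and $P_Z^{\otimes d}$ tends to zero as $d\to\infty$.

**Proof of Lemma 1.** Consider the Efron–Stein components
$$g_S=\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\mathbb E_\gamma[g|y_T].$$
They sum to $g$, and $\mathbb E_\gamma[g_S|y_T]=0$ unless $S\subseteq T$.

Put $h=\sum_{S\in\mathcal T}g_S$. Since $\mathcal T$ is closed under taking subsets, $|h|\le\sum_S2^{|S|}\Lambda=3^n\Lambda$, and $\mathbb E_\gamma[g-h|y_T]=0$ for all $T\in\mathcal T$. Hence
$$Q=\Big(1+\frac{g-h}{3^n\Lambda}\Big)\gamma$$
has the required properties. The case $T=\emptyset$ shows that its mass is one. ∎

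**Proof of Proposition 1.** Let $\iota=I(X;U,Y_{[n]})$ and $\tau=\max_{T\in\mathcal T}\mathrm{TC}(Y_T|U)$. Take $r$ above the claimed bound and $\eta>0$ with $\iota+\tau+2\eta<r$. Set $N=\lceil e^{dr}\rceil$ and $\Lambda=e^{d(\tau+\eta)}$. We abbreviate $\mathbf y=\mathbf y_{[n]}$.

*The proposal.* For each $\mathbf u$, put
$$\gamma=\prod_iP(\mathbf y_i|\mathbf u),\qquad f_T=\frac{P(\mathbf y_T|\mathbf u)}{\prod_{i\in T}P(\mathbf y_i|\mathbf u)},\qquad g=f_{[n]}\,\mathbb 1\{f_T\le\Lambda\ \forall T\in\mathcal T\}.$$
For $T\in\mathcal T$, we have $\mathbb E_\gamma[g|\mathbf y_T]\le f_T\mathbb 1\{f_T\le\Lambda\}\le\Lambda$. Let $Q_{\mathbf u}$ be given by Lemma 1. For any fixed public codebook, the keys in Algorithm 1 then satisfy the pattern.

*The weights.* Let $\mathcal A$ be the set of triples $(\mathbf x,\mathbf u,\mathbf y)$ of positive probability for which $f_T\le\Lambda$ for all $T\in\mathcal T$ and $P(\mathbf x|\mathbf u,\mathbf y)\le e^{d(\iota+\eta)}P(\mathbf x)$. By the law of large numbers, $P(\mathcal A)\to1$. The weight of a candidate is
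$$\omega=\mathbb 1_{\mathcal A}\,\frac{P(\mathbf x,\mathbf y|\mathbf u)}{P(\mathbf x)\,Q_{\mathbf u}(\mathbf y)}\le\omega_{\max}:=3^ne^{d(\iota+\tau+2\eta)} .$$
The federator selects $\ell$ with probability proportional to $\omega_\ell$, and uniformly if all weights vanish.

For now, draw the codebook $\mathcal C=(\mathbf U_\ell)_\ell$ at random from $P_U^{\otimes d}$. Given $\mathbf X$, the weights are i.i.d. with mean $P(\mathcal A|\mathbf X)$ and variance at most $\omega_{\max}$. Their average $\bar\omega$ therefore satisfies
$$\mathbb E|\bar\omega-1|\le\sqrt{\omega_{\max}/N}+P(\mathcal A^c)\to0 .$$

*The output law.* Replace the selection probability by $\omega_\ell/N$. This changes the joint measure of model, codebook, keys and index by $\mathbb E|\bar\omega-1|$ in $L^1$. Under the new measure, the codebook $\mathcal C$, index $\ell$, model $\mathbf x$ and selected candidate $\mathbf y$ have mass
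$$\Pr(\mathcal C)\,\frac1N\,P(\mathbf x,\mathbf y|\mathbf U_\ell)\,\mathbb 1_{\mathcal A}.$$
Dropping the indicator changes this by $P(\mathcal A^c)$ in $L^1$.

On average over $\mathcal C$, the law of $(\mathbf X,\mathbf Y_i)$ is thus within $o(1)$ of $\frac1N\sum_\ell P(\mathbf x,\mathbf y_i|\mathbf U_\ell)$. Since $r>I(X,Y_i;U)$, soft covering applies for each $i$. Hence some fixed codebook gives all $n$ clients a total variation error of at most $\delta=o(1)$.

*Exactness.* For every $\mathbf x$ and $i$, maximally couple the conditional law of $\mathbf Y_i$ with the target law. The federator knows $(\mathbf X,\mathbf Y_i)$, so it can draw the coupled target sample. It sends a flag, followed by this sample if it differs from $\mathbf Y_i$. All outputs are now exact, and the entropy has increased by at most $n(\ln2+\delta d\ln|\mathcal Y|)=o(d)$. ∎

**Lemma 2.** *For every scheme and every $T=\{i_1,\dots,i_t\}\in\mathcal T$,*
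$$H(M)\ge I(\mathbf X;M)+\sum_{i\in T}I(\mathbf X;\mathbf Y_i|M),\tag{4}$$
$$H(M)\ge I(\mathbf X;M)+I(\mathbf X;K|M)+\sum_{k=1}^{t-1}I(\mathbf Y_{i_{k+1}};\mathbf Y_{i_1},\dots,\mathbf Y_{i_k}|M).\tag{5}$$

**Proof.** Since $\mathbf X$ and the keys in $T$ are mutually independent,
$$H(M)\ge I(M;\mathbf X)+I(M,\mathbf X;K_T)\ge I(M;\mathbf X)+\sum_{i\in T}I(M,\mathbf X;K_i).$$
Each summand is at least $I(\mathbf X;K_i|M)\ge I(\mathbf X;\mathbf Y_i|M)$, which gives (4).

For (5), write $H(M)\ge I(M;K)+I(M;\mathbf X|K)$. The second term equals $I(\mathbf X;M)+I(\mathbf X;K|M)$. The first is at least
$$I(M;K_T)=\sum_{k=0}^{t-1}I(K_{i_{k+1}};M,K_{i_1},\dots,K_{i_k})\ge\sum_{k=1}^{t-1}I(K_{i_{k+1}};K_{i_1},\dots,K_{i_k}|M).$$
Data processing completes the proof. ∎

For random vectors of equal length, put $\langle A,B\rangle=\mathbb E[A^\top B]/d$ and $\|A\|^2=\langle A,A\rangle$. For a vector $V$ of signs, define the predictions $\hat V_j=\mathbb E[V_j|M,V_{<j}]$ and the innovations $\tilde V=V-\hat V$.

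**Lemma 3.** *If $V$ has length $L$, then $\|\hat V\|^2\le\frac2d(L\ln2-H(V|M))$. If $W$ is a square-integrable function of $(M,Z)$, then*
$$|\langle\tilde V,W\rangle|\le\sqrt{2I(V;Z|M)/d}\;\|W\|.$$

**Proof.** The first claim follows from (3) and the chain rule. For the second, let $\Delta_j=\mathbb E[V_j|M,Z,V_{<j}]-\hat V_j$. Then $\mathbb E[\tilde V_jW_j]=\mathbb E[\Delta_jW_j]$. By (3) and the chain rule, $\sum_j\mathbb E\Delta_j^2\le2I(V;Z|M)$. Now apply Cauchy–Schwarz. ∎

We record what this gives in the Bernoulli model. Consider a scheme with $H(M)=dr$. Let $\Sigma:\mathbb R^{dm}\to\mathbb R^d$ add the $m$ entries of each parameter and divide by $\sqrt m$. Its transpose is an isometry.

Put $\xi_i=\Sigma\tilde{\mathbf Y}_i$, which is a function of $(M,\mathbf Y_i)$. Innovations are uncorrelated and have variance at most one, so $\|\xi_i\|\le1$. The second claim of Lemma 3 also applies to $\xi_i$, because $\langle\xi_i,W\rangle=\langle\tilde{\mathbf Y}_i,\Sigma^\top W\rangle$. Define the nonnegative numbers
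$$a^2=\tfrac2dI(\mathbf X;M),\quad b_i^2=\tfrac2d\big(dm\ln2-H(\mathbf Y_i|M)\big),\quad \delta_i^2=\tfrac2dI(\mathbf X;\mathbf Y_i|M),\quad s^2=\tfrac2dI(\mathbf X;K|M).$$

We have $H(\mathbf X|M)+H(\mathbf Y_i|M)\ge H(\mathbf X,\mathbf Y_i)-dr$ and $H(\mathbf X,\mathbf Y_i)=d((m+1)\ln2-m\kappa)$. Therefore
$$a^2+b_i^2\le2r+2m\kappa.\tag{6}$$
Next, split both factors of $\langle\mathbf X,\Sigma\mathbf Y_i\rangle=\sqrt m\,\epsilon$ into prediction and innovation. Lemma 3 bounds three of the four resulting terms, which gives
$$\sqrt m\,\epsilon\le ab_i+(a+b_i)\delta_i+\langle\tilde{\mathbf X},\xi_i\rangle.\tag{7}$$

**Proof of Theorem 1.** Achievability is (1). For the converse, choose the client $i$ that minimizes $I(\mathbf X;\mathbf Y_i|M)$. Let $J$ be uniform on $[d]$ and independent of the scheme. Put $X=X_J$, $Y=Y_{i,J}$ and $U=(M,X_{<J},J)$. Since $(\mathbf X,\mathbf Y_i)$ has i.i.d. coordinates, the chain rule gives
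$$I(\mathbf X;M)=d\,I(X;U),\qquad I(\mathbf X;\mathbf Y_i|M)\ge d\,I(X;Y|U),$$
$$H(M)\ge I(\mathbf X,\mathbf Y_i;M)\ge d\,I(X,Y;U).$$
Together with (4) for $T=[n]$, these prove the lower bound.

The support lemma (El Gamal & Kim, 2011, Appendix C) gives a $U$ with at most $|\mathcal X||\mathcal Y|+2$ values that preserves $P_{XY}$, $H(X,Y|U)$, $H(X|U)$ and $H(Y|U)$. In particular, the minimum is attained.

For $n=1$, the second term is $I(X;U,Y)\ge I(X;Y)$, and a constant $U$ attains this value. The formula is nondecreasing in $n$ and at most $C(X;Y)$. Its minimizers therefore satisfy $I(X;Y|U)\le C(X;Y)/n$. Any limit point of them satisfies $X-U-Y$, so the limit of the rates is $C(X;Y)$. ∎

**Proof of Theorem 2.** Write $B=\binom t2$. All implied constants are absolute.

*The size of $\Phi$.* Three feasible points, with the unlisted variables equal to zero, give $\Phi\le\min_j\phi_j$:

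- $s=\epsilon\sqrt n$ has value $\phi_1$.
- $c=(\epsilon^2/2B)^{1/3}$ and $s=\epsilon/\sqrt c$ have value $\phi_2$.
- $a=b=\sqrt\epsilon$ has value $\phi_3$.

At a minimizer, $ab\le\Phi$ and $s^2+Bc^2\le2\Phi$. The arithmetic–geometric mean inequality gives $s^2+Bc^2\ge3(Bs^4c^2/4)^{1/3}$, so $s\sqrt c\le\epsilon(\Phi/\phi_2)^{3/4}$. Using $\sqrt{c+1/n}\le\sqrt c+1/\sqrt n$ in the constraint, we obtain
$$1\le(\Phi/\phi_1)^{1/2}+(\Phi/\phi_2)^{3/4}+\Phi/\phi_3 .$$
Since $5^{-1/2}+5^{-3/4}+5^{-1}<1$, both assertions about $\Phi$ follow.

*Lower bound.* We may assume $r\le\Phi$. Then $r\le\epsilon$, and also $r\le\phi_2^{3/4}\phi_3^{1/4}=O(\sqrt t\,\epsilon^{5/4})$.

Let $b^2$ and $\delta^2$ be the averages of $b_i^2$ and $\delta_i^2$ over the clients. Averaging (4) over all sets of size $t$ gives $\delta^2\le2r/t$. With (6), this yields
$$(a+b)\delta=O\big(r/\sqrt t+\sqrt{r\kappa}\big)=O(\epsilon^{5/4}).$$

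Let $c$ be the positive part of the average of $\langle\xi_i,\xi_k\rangle$ over $i\ne k$. The vector $\bar\xi=\frac1n\sum_i\xi_i$ is a function of $(M,K)$, and $\|\bar\xi\|^2\le c+1/n$. Average (7) over $i$, and apply Cauchy–Schwarz and Lemma 3 with $Z=K$. This gives
$$ab+s\sqrt{c+1/n}\ge\epsilon-O(\epsilon^{5/4}).\tag{8}$$

We next bound $c$. Suppose that $c>0$, and pick distinct clients $i_1,\dots,i_t$ uniformly at random. Let $\iota_k$ be the average of $\frac2dI(\mathbf Y_{i_{k+1}};\mathbf Y_{i_1},\dots,\mathbf Y_{i_k}|M)$. Apply Lemma 3 to $\langle\xi_{i_{k+1}},\xi_{i_1}+\dots+\xi_{i_k}\rangle$ and average over the indices to get
$$kc\le\sqrt{\iota_k}\,\sqrt{k+k(k-1)c}.$$
Thus $\iota_k\ge kc^2/(1+tc)$, and (5) gives
$$a^2+s^2+\frac{Bc^2}{1+tc}\le2r.\tag{9}$$
This also holds if $c=0$. Since $B\ge t^2/4$, it implies $tc=O(\sqrt\epsilon)$.

Put $b'=\sqrt{\max(b^2-2\kappa,0)}$. By (6) and (9), $a^2+b'^2\le2r$. Moreover, $ab\le ab'+O(\epsilon^{3/2})$. By (8), the point $(\lambda a,\lambda b',c,\lambda s)$ is therefore feasible for some $1\le\lambda\le1+O(\epsilon^{1/4})$. Its value is at most $\lambda^2(1+tc)r$. Hence $\Phi\le(1+O(\epsilon^{1/4}))\,r$.

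*Upper bound.* Take a minimizer $(a,b,c,s)$. After reducing $a$ and $s$ if necessary, the constraint holds with equality. All four numbers are at most $\sqrt{2\Phi}\le\sqrt{2\epsilon}$.

Let $U$ and $W$ be independent uniform signs. Given them, let $Y_1,\dots,Y_n$ be independent signs with mean $bU+\sqrt c\,W$. Define
$$\bar Y=\frac1n\sum_iY_i,\qquad\sigma^2=c+\frac{1-b^2-c}n,\qquad V=\frac{\bar Y-bU}\sigma,\qquad V'=V\,\mathbb 1\{|V|\le\epsilon^{-1/4}\}.$$
Then $\mathbb E[V|U]=0$, $\mathbb EV^2=1$ and $\sigma^2=(1+O(\sqrt\epsilon))(c+1/n)$.

The variable $\sigma V$ is $\sqrt c\,W$ plus an average of bounded, conditionally independent, centered terms. Its fourth moment is thus $O(c^2+n^{-2})$, so $\mathbb EV^4=O(1)$. It follows that
$$\mathbb E[VV']=1-O(\sqrt\epsilon),\qquad\mathbb E[UV']=O(\epsilon^{3/4}).$$

Put $F=aU+sV'$. Then $|F|=O(\epsilon^{1/4})$ and
$$\mathbb E[F\bar Y]=ab+sb\,\mathbb E[UV']+s\sigma\,\mathbb E[VV']=\epsilon\,(1+O(\sqrt\epsilon)).$$
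Let $\lambda=\epsilon/\mathbb E[F\bar Y]$, and let $X$ be a sign with $\mathbb E[X|U,Y_{[n]}]=\lambda F$. The joint law is invariant under permuting the clients and under flipping all signs. Hence $X$ and $Y_i$ are uniform with correlation $\epsilon$, so $(X,Y_i)\sim P_{XY}$.

It remains to bound the three terms of Proposition 1. First, (3) gives
$$I(X;U,Y_{[n]})\le\tfrac12(1+O(\sqrt\epsilon))\,\mathbb EF^2\le\tfrac12(a^2+s^2)+O(\sqrt\epsilon\,\Phi).$$

Second, $\mathbb E[U|X,Y_i]$ is an odd function of two signs, so it is linear. It is therefore the projection of $U$ onto the span of $X$ and $Y_i$, whose Gram matrix has least eigenvalue $1-\epsilon$. We have $\mathbb E[UY_i]=b$ and $\mathbb E[UX]=\lambda(a+O(s\epsilon^{3/4}))$, so the coefficients of the projection are $O(\sqrt\epsilon)$. By (3),
$$I(X,Y_i;U)\le\tfrac12(a^2+b^2)+O(\sqrt\epsilon\,\Phi).$$

Third, let $\mu=b+\sqrt c=O(\epsilon^{1/4})$. Both sides of (3), together with the conditional independence of the $Y_i$ given $(U,W)$, give
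$$I(Y_{k+1};Y_{[k]}|U)\le\frac{c\,\mathbb E\big[\mathbb E[W|U,Y_{[k]}]^2\big]}{2(1-\mu^2)}\le\frac{c\,k\,I(W;Y_1|U)}{1-\mu^2}\le\frac{kc^2}{2(1-\mu^2)^2}.$$
Summing over $k<t$ shows that $\mathrm{TC}(Y_T|U)\le\frac12Bc^2+O(\sqrt\epsilon\,\Phi)$ whenever $|T|\le t$. Proposition 1 now yields $R_{n,t}\le(1+O(\sqrt\epsilon))\Phi$. ∎

**Proof of Theorem 3.** Write $\vartheta=\vartheta(\bar G)$. Relaxing (2) to $|u_i|\le1$ and $v^\top u_i\ge1$ does not change its value. Indeed, each $u_i$ can be shrunk and then padded with a new orthogonal direction.

*Lower bound.* Take a sequence of schemes with $\epsilon\to0$ and $2r/(m\epsilon^2)\to\rho<\infty$. By (4) and (6), the numbers $a,b_i,\delta_i$ are $O(\epsilon)$. So (7) gives
$$\langle\tilde{\mathbf X},\xi_i\rangle\ge\sqrt m\,\epsilon-O(\epsilon^2).$$
For every edge $ik$ of $G$, (5) and Lemma 3 give $|\langle\xi_i,\xi_k\rangle|\le\sqrt{2r}\to0$.

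Let $\xi_0$ be the orthogonal projection of $\tilde{\mathbf X}$ onto the span of $\xi_1,\dots,\xi_n$. It is a function of $(M,K)$. By Lemma 3 and (5),
$$\|\xi_0\|^2=\langle\tilde{\mathbf X},\xi_0\rangle\le\sqrt{2r}\,\|\xi_0\|.$$
The Gram matrices of $(\xi_0/(\sqrt m\,\epsilon),\xi_1,\dots,\xi_n)$ are thus bounded. Any limit point is the Gram matrix of a feasible point of the relaxed problem (2) with $|v|^2\le\rho$. Hence $\vartheta\le\rho$.

*A criterion for the upper bounds.* Let $P_Y$ be the marginal of the target law, and put $\psi(y)=\mathbb E[X|Y=y]/(\sqrt m\,\epsilon)$. Suppose that $Y_1,\dots,Y_n$ and a real variable $F$ satisfy the following conditions:

- Each $Y_i$ has law $P_Y$, and $(Y_i)_{i\in T}$ are independent for every $T\in\mathcal T$.
- $\mathbb E[F|Y_i]=\psi(Y_i)$ for every $i$.
- $\mathbb E[F|Y_{[n]}]$ is bounded uniformly as $\epsilon\to0$.

Let $X$ be a sign with conditional mean $\sqrt m\,\epsilon\,\mathbb E[F|Y_{[n]}]$. Then $(X,Y_i)\sim P_{XY}$ for every $i$. Proposition 1 with constant $U$, together with (3), gives
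$$R(\mathcal T)\le(1+o(1))\,m\kappa\,\mathbb EF^2.$$

Take optimal vectors in (2) and a standard Gaussian vector $\Gamma$. Set $Z_0=v^\top\Gamma$ and $Z_i=u_i^\top\Gamma$. Then $\mathbb EZ_0^2=\vartheta$ and $\mathbb E[Z_0|Z_i]=Z_i$. Every $T\in\mathcal T$ is a clique of $G$, so $(Z_i)_{i\in T}$ are mutually independent.

*The bound $\frac\pi2\vartheta$.* For $m=1$, we have $\psi(y)=y$. Take $Y_i=\operatorname{sign}Z_i$ and $F=\sqrt{\pi/2}\,Z_0$. These do not depend on $\epsilon$ and satisfy the criterion with $\mathbb EF^2=\frac\pi2\vartheta$. For general $m$, run $m$ independent copies of the resulting scheme.

*The bound $\vartheta+4nw_m$.* Coupling each sign with a Gaussian of the same sign shows that $w_m^2\le2-2\sqrt{2/\pi}<1$. Fix $\eta\in(w_m,1)$.

As $\epsilon\to0$, the law $P_Y$ tends to the uniform law and $\psi(y)\to m^{-1/2}\sum_ly_l$. For small $\epsilon$, there is therefore a coupling of $Z\sim\mathcal N(0,1)$ and $Y\sim P_Y$ with $\mathbb E(Z-\psi(Y))^2\le\eta^2$. Put
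$$z(y)=\mathbb E[Z|Y=y],\qquad h=\psi-(1-\eta)z.$$
Then $\mathbb Eh(Y)=0$ and $\mathbb Eh(Y)^2\le4\eta^2$.

Draw each $Y_i'$ from $Z_i$ through this coupling, using independent randomness. Also draw independent $Y_i''\sim P_Y$ and $A_i\sim\mathrm{Ber}(\eta)$. Let $Y_i=Y_i''$ if $A_i=1$, and $Y_i=Y_i'$ otherwise. Define
$$F=Z_0+\frac1\eta\sum_iA_i\,h(Y_i'').$$
The summands of $F$ are independent and centered, so $\mathbb EF^2\le\vartheta+4n\eta$. Moreover,
$$\mathbb E[F|Y_i]=(1-\eta)z(Y_i)+h(Y_i)=\psi(Y_i).$$
For $\epsilon\le1/2$, every value of $Y_{[n]}$ has probability at least $(\eta4^{-m})^n$, so $\mathbb E[F|Y_{[n]}]$ is uniformly bounded. The criterion applies, and letting $\eta\downarrow w_m$ completes the proof. ∎

**Proof of Corollary 1.** For the lower bound, set all priors to $1/2$ and let $\theta=1/2+\zeta\mathbf X$. The expected length is at least $H(M)$, so Theorem 2 applies with $\epsilon=2\zeta$.

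For the upper bound, take a near-optimal scheme from Theorem 2 in dimension $2d$ with $\epsilon=16\zeta$. Let $L$ be its mean code length. The scheme is exact for every input, and at least half of the inputs have expected length at most $2L$.

By a union bound, some $2d+1$ translates of this set of inputs cover $\{\pm1\}^{2d}$. The federator announces a suitable translate using $O(\log d)$ bits, and the clients undo the sign changes. The expected length is then at most $2L+O(\log d)$ for every input.

It remains to reduce the problem to sign inputs. The federator rounds each $\theta_j$, independently and without bias, to a neighboring point $2\zeta k$ of the grid $2\zeta\mathbb Z$. It encodes $k$ by the pair
$$x(k)=(1,1),\ (-1,1),\ (-1,-1),\ (1,-1)\qquad\text{for }k\equiv0,1,2,3\pmod4 .$$
Let $k_0$ be an integer nearest to $p_{i,j}/(2\zeta)$. Then $|k-k_0|\le1$, and so $x(k)^\top x(k_0+1)=2(k-k_0)$.

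From the broadcast, client $i$ obtains a pair $Y$ of signs with mean $16\zeta\,x(k)$. It outputs a Bernoulli variable with parameter
$$2\zeta k_0+\tfrac1{16}\,Y^\top x(k_0+1).$$
For $\zeta\le1/16$, this parameter lies in $[0,1]$. Its mean given $k$ is $2\zeta k$, and its overall mean is $\theta_j$. The coordinates are independent, so the output is an exact sample of $\bigotimes_j\mathrm{Ber}(\theta_j)$. The federator has not used the priors. ∎
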